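# Primal-Only Warmstarts for the Homogeneous Self-Dual Interior Point Method: Smoothed Iteration Bounds for Arbitrary Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Skajaa, Andersen and Ye proposed to warmstart the homogeneous self-dual method from the primal solution of a neighboring problem. For linear programs they gave restrictive conditions under which this improves a worst-case bound. We prove quantitative bounds for every proper cone in $\mathbb R^n$ with a logarithmically homogeneous self-concordant barrier of parameter $\nu$. Assume that both problems have primal-dual solutions and coldstart residuals of size at most $R$, and that the old cost vector carries Gaussian noise of standard deviation $\sigma$. With probability $1-p$, every perturbation of $(A,b,c)$ of size $\delta$ is then solved to accuracy $\epsilon$ in
$$O\Big(\sqrt\nu\,\log\frac{\Delta}{\epsilon}+\sqrt\nu\,\log\frac{nR}{\sigma p}\Big)$$
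iterations, where $\Delta=\epsilon+\delta$. If the old right-hand side carries noise too, one least-squares correction of the starting point gives $\Delta=\epsilon+\delta^2$. Any primal solution of accuracy $\Delta$ and size $R$ may be supplied. No dual information is used, and no complementarity or nondegeneracy constant appears. For the path-following methods considered, examples show that the exponents of $\delta$ are sharp for the respective starting points and that the noise cannot be omitted.

**Keywords** Warmstart · Interior point method · Homogeneous model · Conic programming · Smoothed analysis

## 1 Introduction

Suppose that an optimization problem $\mathcal P^\circ$ has been solved and that a nearby problem $\mathcal P$ comes next. A *warmstart* uses the first solution to shorten the second computation. We ask how much an interior point method (IPM) can gain when only an approximate primal solution of $\mathcal P^\circ$ has been kept.

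Early analyses for linear programming restart from a well-centered primal-dual iterate of the first run [8, 24]. Skajaa, Andersen and Ye [19] use only the final solution. They introduce a primal point $\mathrm{W_P}$ and a primal-dual point $\mathrm{W_{PD}}$. Their Propositions 1 and 2 give conditions under which the initial residuals and gap do not exceed those of a coldstart. For $\mathrm{W_P}$ the conditions include $\|c-e\|\ge\|c\|$, where $e$ is the vector of ones. The dual residual of $\mathrm{W_P}$ need not become small as the perturbation vanishes, so this comparison does not in general give a gain that grows as the problems get closer.

Later guarantees also need more than a primal solution. Chen et al. [3] extend the comparison for $\mathrm{W_{PD}}$ to second-order cones and inexact solutions. Chen, Goulart and Jones [2] build a centered point for general cones from a primal-dual solution. They bound its residuals for linear, second-order and semidefinite cones under strict complementarity conditions. Harish [9] obtains $O(\log\log(1/\epsilon))$ Newton steps from a central point of a second-order cone program. That bound covers changes of the right-hand side below a threshold that depends on conditioning and may shrink with $\epsilon$. Recent constructions appear in [4, 14], and experiments in nonlinear programming report no benefit from a primal solution alone [22].

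There is a reason for this difficulty. As noted in [19], Megiddo's work [10] indicates that certifying a primal optimum can be as hard as solving from scratch. We show that this obstacle disappears under smoothed analysis. Our contributions are the following.

1. We give a deterministic iteration bound in which the dual residual of the starting point does not occur (Lemma 3). It requires one dummy variable and a different formula for reading off the dual solution.
2. For problems with bounded solutions and a noisy old cost vector, $\mathrm{W_P}$ replaces $\log(1/\epsilon)$ in the iteration count by $\log(1+\delta/\epsilon)+O(\log(nR/\sigma p))$. If the old right-hand side is noisy too, a corrected point replaces $\delta$ by $\delta^2$ (Theorem 1). Perturbations of size $\sqrt\epsilon$ then cost a number of iterations independent of $\epsilon$. The matrix is arbitrary, and the perturbation may be chosen after the noise is seen.
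3. An adaptive choice of the parameters attains these bounds in expectation, up to a constant factor, without knowing $\delta$, $\sigma$ or $R$ (Corollary 1). The question of an adaptive choice was raised in [19, Sect. 5.2].

The main new tool is Lemma 6(b). It says that for a noisy cost all near-optimal points lie in one Dikin ellipsoid once they are moved slightly into the cone. It is a relative of the isolation lemma [12] and of generic strict complementarity [18]. Smoothed bounds for coldstarted linear programming, with a noisy matrix and a rounding step, are given in [21].

We consider the pair
$$\min\{c^Tx: Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K^*\},\tag{1}$$
where $\mathcal K\subset\mathbb R^n$ is a proper cone and $A\in\mathbb R^{m\times n}$ has full row rank. The problems $\mathcal P$ and $\mathcal P^\circ$ share the cone and have data $(A,b,c)$ and $(A^\circ,b^\circ,c^\circ)$. We call $\mathcal P$ a *$\delta$-perturbation* of $\mathcal P^\circ$ if $\|A-A^\circ\|$, $\|b-b^\circ\|$ and $\|c-c^\circ\|$ are at most $\delta$. Norms are Euclidean or spectral. For $0<\epsilon<1$, an *$\epsilon$-solution* is a triple with $x\in\mathcal K$, $s\in\mathcal K^*$ and
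$$\|Ax-b\|\le\epsilon,\qquad\|A^Ty+s-c\|\le\epsilon,\qquad c^Tx-b^Ty\le\epsilon .$$

Section 2 recalls the homogeneous model. Section 3 analyzes the warm points and ends with the main theorem. Section 4 gives the algorithm, Section 5 the lower bounds, and Section 6 some open questions.

## 2 Homogeneous Self-Dual Model

Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $\mathcal K$, and put $g=-\nabla F$. Write $\|h\|_x^2=h^T\nabla^2F(x)h$, with dual norm $\|\cdot\|_x^*$. We use the following standard facts for $x\in\operatorname{int}\mathcal K$ [13, 15].

* **(B1)** $g(x)^Tx=\nu$ and $\|x\|_x=\|g(x)\|_x^*=\sqrt\nu\ge1$. For $a>0$, $g(ax)=g(x)/a$ and $\nabla^2F(ax)=\nabla^2F(x)/a^2$.
* **(B2)** If $\|h\|_x\le1$ then $x+h\in\mathcal K$. If $\|q\|_x^*\le1$ then $g(x)+q\in\mathcal K^*$.
* **(B3)** If $r=\|h\|_x<1$, both local norms at $x+h$ are at most $1/(1-r)$ times those at $x$, and $\|g(x+h)-g(x)+\nabla^2F(x)h\|_x^*\le r^2/(1-r)$.
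* **(B4)** If $x+h\in\operatorname{int}\mathcal K$ and $r=\|h\|_x$, then $F(x+h)\ge F(x)-g(x)^Th+r-\log(1+r)$.

By (B2), $\|h\|_x\le g(x)^Th$ for $h\in\mathcal K$ and $\|q\|_x^*\le q^Tx$ for $q\in\mathcal K^*$. Applying (B2) again gives
$$(g(x)^Th)\,x-h\in\mathcal K,\qquad (q^Tx)\,g(x)-q\in\mathcal K^*.\tag{2}$$

Fix a coldstart point $e\in\operatorname{int}\mathcal K$ and use coordinates in which $\nabla^2F(e)=I$. For linear and semidefinite programs these are the usual coordinates. Then $g(e)=e$ and $e^Te=\nu$. Moreover,
$$\|h\|\le e^Th\quad(h\in\mathcal K\cup\mathcal K^*),\qquad \|h\|\le(e^Tx)\|h\|_x\quad(h\in\mathbb R^n).\tag{3}$$
The second inequality follows by applying the first to $x\pm h$ with $\|h\|_x=1$.

Put $\bar\nu=\nu+2$ and fix $R\ge\bar\nu$. A problem is *$R$-bounded* if $\|Ae-b\|\le R$ and it has a feasible triple $(x^*,y^*,s^*)$ with
$$x^{*T}s^*=0,\qquad e^Tx^*\le R,\qquad\|y^*\|\le R,\qquad e^Ts^*\le R.$$
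For such a problem define the convex error function $E(x)=c^Tx-c^Tx^*+2R\|Ax-b\|$. Since $c^Tx-c^Tx^*=s^{*T}x+y^{*T}(Ax-b)$,
$$s^{*T}x+R\|Ax-b\|\le E(x)\le s^{*T}x+3R\|Ax-b\|.\tag{4}$$
Let $S_\epsilon=\{x\in\mathcal K:E(x)\le\epsilon\}$. The triple and error function of $\mathcal P^\circ$ are denoted by $(x^\circ,y^\circ,s^\circ)$ and $E^\circ$.

Before solving $\mathcal P$ we *pad* it with one variable $\xi\ge0$ that has cost $1$, a zero column and barrier $-\log\xi$. The padded problem has the solution $(x^*,0),y^*,(s^*,1)$. Its error function is $E(x)+\xi$, and (4) remains valid. Deleting the last coordinates of an $\epsilon$-solution of the padded problem gives one of $\mathcal P$. In the rest of this section, symbols refer to the padded problem.

For $z=(x,\tau,y,s,\kappa)$, the residual of the homogeneous self-dual model [16, 23] is
$$r(z)=(Ax-b\tau,\ \ c\tau-A^Ty-s,\ \ b^Ty-c^Tx-\kappa).$$
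Write $u=(x,\tau)$ and $v=(s,\kappa)$. The barrier $F(x)-\log\tau$ has parameter $\bar\nu$ and negative gradient $\bar g(u)=(g(x),1/\tau)$. Skew-symmetry gives
$$u^Tv'+v^Tu'=0\qquad\text{whenever }r(z)=r(z')=0.\tag{5}$$
We start from a centered point
$$z^0=(x^0,1,0,s^0,\mu^0),\qquad s^0=\mu^0g(x^0),\quad\mu^0>0.\tag{6}$$
For $0<\theta\le1$, we call $z$ a *$\theta$-iterate* if $u$ is interior and
$$r(z)=\theta\,r(z^0),\qquad\|v-\mu\bar g(u)\|_u^*\le\mu/2,\qquad\text{where }\mu=\theta\mu^0.$$
Our analysis applies to any method that produces such points. The method of Section 4 reaches any level $\theta$ within $\lceil\ell\log(1/\theta)\rceil$ iterations, where
$$\ell=1\big/\log\big(1+1/(8\sqrt{\bar\nu})\big)\le9\sqrt{\bar\nu}.$$

Relations of the following kind are well known; see [7, 16].

**Lemma 1** *Every $\theta$-iterate satisfies:*

*(i) $\tau\kappa\ge\mu/2$, $s\in\mathcal K^*$, and $2(q^Tx)s-\mu q\in\mathcal K^*$ for all $q\in\mathcal K^*$;*

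*(ii) $s^Tx^0+\kappa+\mu^0g(x^0)^Tx+\mu^0\tau\le3\bar\nu\mu^0$;*

*(iii) $s^{*T}x+s^Tx^*+\kappa=\theta\,\big(s^{*T}x^0+\mu^0g(x^0)^Tx^*+\mu^0\big)$.*

*Proof* The proximity condition gives $|\tau\kappa-\mu|\le\mu/2$. By (B2) it also gives $s-\frac\mu2g(x)\in\mathcal K^*$. Together with (2) this proves (i).

Next, $r(z-\theta z^0)=0$. Pairing $z-\theta z^0$ with itself in (5) shows that the left side of (ii) equals $u^Tv/\theta+\theta\bar\nu\mu^0$. By (B1), $u^Tv\le\mu(\bar\nu+\sqrt{\bar\nu}/2)$, so (ii) follows. Pairing $z-\theta z^0$ with $(x^*,1,y^*,s^*,0)$ gives (iii). □

## 3 Warmstarting

### 3.1 Warm Starting Points

We call $\hat x\in\mathcal K$ a *$\Delta$-accurate* solution of $\mathcal P^\circ$ if
$$e^T\hat x\le R,\qquad\|A^\circ\hat x-b^\circ\|\le\Delta,\qquad c^{\circ T}\hat x\le c^{\circ T}x^\circ+\Delta.$$
Such a point may lie on the boundary and may come from any algorithm. For $0<t\le1/2$ write $x_t=(1-t)x+te$. We consider two choices of a point $w\in\mathbb R^n$:
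$$(\mathrm{W_P})\quad w=\hat x_t,\qquad\qquad(\mathrm{W_C})\quad w=\operatorname*{argmin}_{x\in\mathbb R^n}\big\{\|x-\hat x_t\|_{\hat x_t}:Ax=(1-t)b+tAe\big\}.$$
In both cases the padded problem is started from (6) with $x^0=(w,t)$. Unless stated otherwise, $\mu^0=t/(32\bar\nu^2)$.

The first choice is the primal warm point of [19], with $\lambda=1-t$, applied to the padded problem. The second adds a weighted least-squares correction in the style of [24]. It costs one linear solve and is used only when $\|w-\hat x_t\|_{\hat x_t}\le1/3$.

We study two models for the old data. In both, $A^\circ$ and the means $\bar b,\bar c$ are arbitrary, and $0<\sigma\le1$.

| Model | Old data | Start | $\Delta$ |
|---|---|---|---|
| I | $c^\circ\sim N(\bar c,\sigma^2I)$, with $b^\circ$ fixed | $\mathrm{W_P}$ | $\epsilon+\delta$ |
| II | $c^\circ\sim N(\bar c,\sigma^2I)$ and $b^\circ\sim N(\bar b,\sigma^2I)$, independent | $\mathrm{W_C}$ | $\epsilon+\delta^2$ |

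### 3.2 Primal and Dual Residuals

The usual output $(x,y,s)/\tau$ has dual residual $(\theta/\tau)(c-s^0)$, and $c-s^0$ is not small. We remove it by subtracting a multiple of the starting point, as in the shifted formulation of [16]. For a $\theta$-iterate with $\tau>\theta$, define the *output*
$$\bar x=\frac x\tau,\qquad\bar y=\frac y{\tau-\theta},\qquad\bar s=\begin{cases}(s-\theta s^0)/(\tau-\theta)&\text{if }g(x^0)^Tx\le1/2,\\ s/(\tau-\theta)&\text{otherwise.}\end{cases}$$

**Lemma 2** *Let $\mathcal P$ be $R$-bounded. In the padded problem, let $E(x^0)\le D$ and $\vartheta:=\theta/\tau\le1/2$. Then $\bar s\in\mathcal K^*$ and*
$$\|A\bar x-b\|\le\vartheta D/R,\qquad c^T\bar x-b^T\bar y\le2\vartheta(D+\mu^0),\qquad\|A^T\bar y+\bar s-c\|\le2\vartheta\|s^0\|.$$
*If $g(x^0)^Tx\le1/2$, then $A^T\bar y+\bar s=c$.*

*Proof* The three blocks of $r(z)=\theta r(z^0)$ can be written as
$$A\bar x-b=\vartheta(Ax^0-b),\qquad(\tau-\theta)c-A^Ty=s-\theta s^0,\tag{7}$$
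$$(\tau-\theta)(c^T\bar x-b^T\bar y)=\theta(c^Tx^0-c^T\bar x+\mu^0)-\kappa .$$
The claims about residuals follow from (4) and (7). Since $c^T\bar x\ge c^Tx^*-R\|Ax^0-b\|$, we have $c^Tx^0-c^T\bar x\le D$, which bounds the gap. Finally, if $g(x^0)^Tx\le1/2$, then Lemma 1(i) with $q=s^0$ gives $s-\theta s^0\in\mathcal K^*$. □

The next lemma measures a starting point by primal quantities only. Measures based on a reference point and a level set go back at least to Freund [6, 7].

**Lemma 3** *Let $\mathcal P$ be $R$-bounded, $w\in\operatorname{int}\mathcal K$ and $t\ge\epsilon$. Suppose that*
$$D\ge E(w)+t,\qquad\omega\ge1+\sup_{x\in S_\epsilon}g(w)^Tx.\tag{8}$$
*Start from $x^0=(w,t)$ with $\mu^0=t/(8\bar\nu\omega)$. Then the output of every $\theta$-iterate with*
$$\theta\le\frac{\epsilon\,t}{160\,\bar\nu\,\omega D^2}$$
*is an $\epsilon$-solution and is exactly dual feasible.*

*Proof* We work in the padded problem. There $E(x^0)\le D$. Every point $x$ of the cone with $E(x)\le\epsilon$ has last coordinate at most $t$, and hence $g(x^0)^Tx\le\omega$.

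The right side of Lemma 1(iii) is therefore at most $\theta(D+\mu^0\omega+\mu^0)\le2\theta D$. So $\kappa\le2\theta D$ and $s^{*T}\bar x\le2\vartheta D$. Lemma 1(i) now gives $\tau\ge\mu^0/(4D)$, and thus
$$\vartheta\le4D\theta/\mu^0\le\epsilon/(5D)\le1/5.$$
By Lemma 2 the primal residual and the gap are at most $\epsilon$. By (4), $E(\bar x)\le5\vartheta D\le\epsilon$, so $g(x^0)^T\bar x\le\omega$.

The dummy variable bounds $\tau$ from above. By (7), the last coordinate of $s$ is at least $\tau-\theta\ge4\tau/5$. Lemma 1(ii) then gives $4t\tau/5\le3\bar\nu\mu^0$, so $\tau\le1/(2\omega)$. Hence $g(x^0)^Tx\le\tau\omega\le1/2$, and Lemma 2 gives exact dual feasibility. □

For comparison, take the coldstart $x^0=(e,1)$, $\mu^0=1$. Here $D=4R^2$ is valid in Lemma 2, and Lemma 1(i),(iii) give $\tau\ge1/(6R)$. The output is therefore an $\epsilon$-solution once
$$\theta\le\epsilon/(60R^3).\tag{9}$$

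### 3.3 Centrality of Near-Optimal Points

From here to the end of Section 3, vectors are unpadded. Let $X=\{x\in\mathcal K:\|x\|\le2R\}$. The property we need is
$$\|x_t-\hat x_t\|_{\hat x_t}\le1/3\qquad\text{for all }x\in S_\epsilon\cap X.\tag{10}$$

**Lemma 4** *Let $\mathcal P$ be $R$-bounded, let $\hat x\in\mathcal K$ satisfy $e^T\hat x\le R$, and assume (10). If $\|w-\hat x_t\|_{\hat x_t}\le1/3$ and $\|Aw-b\|\le2Rt$, then (8) holds with $\omega=4\bar\nu$ and $D=7R^2t$.*

*Proof* We have $e^T\hat x_t\le R$. By (3) and (10), each $x\in S_\epsilon\cap X$ has $\|x-\hat x\|\le2R/3$, so $\|x\|<2R$. The set $S_\epsilon$ is convex and contains $x^*\in X$. It follows that $S_\epsilon\subset X$.

For $x\in S_\epsilon$ we have $\|x_t-w\|_{\hat x_t}\le2/3$. By (B3), both $\|x_t-w\|_w$ and $\|x_t-w\|_{x_t}$ are at most $1$. The first bound gives $g(w)^Tx_t\le\nu+\sqrt\nu$, and so $g(w)^Tx\le4\nu$.

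The second bound, at $x=x^*$, gives $2x^*_t-w\in\mathcal K$. Hence $s^{*T}w\le2t\,e^Ts^*\le2Rt$. By (4), $E(w)+t\le(2R+6R^2+1)t\le7R^2t$. □

To establish (10) we show that the barrier is nearly constant on the shifted near-optimal set. The proof uses soft minima and Gaussian integration by parts. Both devices are familiar from the analysis of randomly perturbed online algorithms [1].

**Lemma 5** *Let $Y\subset\mathbb R^k$, $k\le n$, be nonempty and compact, and let $\phi,G:Y\to\mathbb R$ be continuous. Suppose that $V:Y\to\mathbb R^k$ satisfies $\|V\|\le B$ and*
$$(G(x)-G(x'))^2\le(V(x)-V(x'))^T(x-x')\qquad(x,x'\in Y).\tag{11}$$
*Let $c\sim N(\bar c,\sigma^2I)$ and $H(x)=c^Tx+\phi(x)-\min_{x'\in Y}\{c^Tx'+\phi(x')\}$. For each $a>0$ there is a continuous function $Z(c)\ge0$ such that $\mathbb EZ\le a^2B\sqrt n/\sigma$ and*
$$a\,|G(x)-G(x')|\le H(x)+H(x')+Z\qquad(x,x'\in Y).\tag{12}$$

*Proof* Put
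$$U(c,\alpha)=\min_{x\in Y}\{c^Tx+\phi(x)+\alpha G(x)\},\qquad Z=2U(c,0)-U(c,a)-U(c,-a).$$
Concavity gives $Z\ge0$. Bounding $U(c,a)$ at one of $x,x'$ and $U(c,-a)$ at the other gives (12).

To bound $\mathbb EZ$, first let $Y$ be finite. For $\gamma>0$ put
$$U_\gamma(c,\alpha)=-\gamma\log\sum_{x\in Y}\exp\big(-(c^Tx+\phi(x)+\alpha G(x))/\gamma\big).$$
Let $\pi$ be the probability distribution on $Y$ proportional to the summands, and let $\bar V(c,\alpha)$ be the mean of $V$ under $\pi$. Differentiation gives
$$-\partial_\alpha^2U_\gamma=\frac1\gamma\operatorname{Var}_\pi G,\qquad-\operatorname{div}_c\bar V=\frac1\gamma\sum_i\operatorname{Cov}_\pi(V_i,x_i).$$
Averaging (11) over two independent samples from $\pi$ shows that the first quantity is at most the second.

Write $c=\bar c+\sigma\zeta$. The function $\bar V$ and its derivatives are bounded, so Gaussian integration by parts yields, for every $\alpha$,
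$$\mathbb E[-\partial_\alpha^2U_\gamma]\le-\mathbb E[\zeta^T\bar V]/\sigma\le B\sqrt n/\sigma.$$
Integrate against $a-|\alpha|$ over $[-a,a]$. The expected second difference of $U_\gamma$ is then at most $a^2B\sqrt n/\sigma$. Since $|U_\gamma-U|\le\gamma\log|Y|$, the same bound holds for $\mathbb EZ$.

For general $Y$, take increasing finite subsets with dense union. The corresponding functions $Z$ are nonnegative and converge pointwise, so Fatou's lemma applies. □

Part (a) below is an auxiliary form of the familiar principle that tilting a problem produces quadratic growth; compare [5]. Part (b) is the statement about the barrier.

**Lemma 6** *Let $Y,\phi,c,H$ be as in Lemma 5, with $\|x\|\le2R$ on $Y$, and let $0<p<1$.*

*(a) For fixed $\rho>0$, with probability at least $1-p$,*
$$\rho\|x-x'\|\le H(x)+H(x')+\frac{2Rn^{5/2}\rho^2}{\sigma p}\qquad(x,x'\in Y).$$

*(b) Let $Y=X$ and let $\phi$ be convex. Fix $W>0$ and $t$ with $10^5\nu^2\sqrt n\,W/(\sigma p)\le t\le1/2$. With probability at least $1-p$, any two points $x,x'$ of $Q=\{x\in X:H(x)\le W\}$ satisfy $\|x_t-x'_t\|_{x'_t}\le1/3$.*

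*Proof* (a) For each coordinate $i$, apply Lemma 5 with $G(x)=x_i$ and with $V(x)$ equal to $x_i$ times the $i$th unit vector. Take $B=2R$ and $a=\rho\sqrt n$. The resulting variables satisfy $\mathbb E\sum_iZ_i\le2Rn^{5/2}\rho^2/\sigma$. Now use Markov's inequality and $\|x-x'\|\le\sqrt n\max_i|x_i-x_i'|$.

(b) Take $G(x)=F(x_t)$ and $V=\nu\nabla G$. By (B1), the function $f(\alpha)=G(x'+\alpha(x-x'))$ satisfies $(f')^2\le\nu f''$. Hence
$$(f(1)-f(0))^2\le\int_0^1(f')^2\le\nu\,(f'(1)-f'(0)),$$
which is (11). By (3),
$$\|g(x_t)\|\le e^Tg(x_t)\le x_t^Tg(x_t)/t=\nu/t,$$
so we may take $B=\nu^2/t$.

Let $a=500W$. With probability at least $1-p$ we have $Z/a\le a\nu^2\sqrt n/(t\sigma p)\le0.005$. By (12), any two values of $G$ on $Q$ then differ by at most $0.009$.

For $x,x'\in Q$, the midpoint $x''$ also lies in $Q$. Put $r=\frac12\|x_t-x'_t\|_{x''_t}$. Applying (B4) in both directions from $x''_t$ gives
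$$r-\log(1+r)\le\tfrac12\big(G(x)+G(x')\big)-G(x'')\le0.009<\tfrac17-\log\tfrac87 .$$
So $r<1/7$, and (B3) gives $\|x_t-x'_t\|_{x'_t}\le2r/(1-r)\le1/3$. □

The exceptional sets in Lemma 6 are defined by strict inequalities for $Z$ or $\sum_iZ_i$. If $\phi$ is jointly continuous in $x$ and a further parameter, they are therefore open jointly in $c$ and that parameter.

### 3.4 Comparison of the Two Problems

Fix $0<p<1$ and put
$$L=3\cdot10^9\,\frac{n^3R^5}{(\sigma p)^2}.$$
We have not tried to reduce this factor. In this subsection $\epsilon$, $\delta$ and $t$ are fixed, with $L\Delta\le t\le1/2$.

Call the old data *bad* if $\mathcal P^\circ$ is $R$-bounded and (10) fails for some $\Delta$-accurate $\hat x$ and some $R$-bounded $\delta$-perturbation $\mathcal P$.

**Lemma 7** *In Model I, the bad data lie in an event of probability at most $p$.*

*Proof* Apply Lemma 6(b) with $\phi(x)=2R\|A^\circ x-b^\circ\|$ and $W=12R^2\Delta$. When $\mathcal P^\circ$ is $R$-bounded, $H=E^\circ$ on $X$.

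On $X$, the function $c^Tx+2R\|Ax-b\|$ differs from its counterpart for $\mathcal P^\circ$ by at most $2R\delta+2R(2R+1)\delta\le6R^2\delta$. By (4), their minima over $X$ are the two optimal values. Therefore
$$|E(x)-E^\circ(x)|\le12R^2\delta\qquad(x\in X).\tag{13}$$
It follows that $S_\epsilon\cap X\subset Q$. Also $E^\circ(\hat x)\le(2R+1)\Delta$, so $\hat x\in Q$. Thus (10) holds outside the exceptional event of Lemma 6(b). □

To replace $\delta$ by $\delta^2$ we need a quadratic penalty. The augmented Lagrangian provides one, but its multiplier depends on the noise, whereas $\phi$ in Lemma 6 must not. Minty's parametrization of monotone relations [11] removes this dependence.

**Lemma 8** *Let $k\le n$ and let $\Gamma\subset\mathbb R^k\times\mathbb R^k$ be compact. Suppose that all $(\beta_1,h_1),(\beta_2,h_2)\in\Gamma$ satisfy $(\beta_1-\beta_2)^T(h_1-h_2)\ge0$ and $\|h_1\|\le\sigma/\sqrt n$. Let $\beta\sim N(\bar\beta,\sigma^2I)$ and $\beta'\sim N(\bar\beta,(1+1/n)\sigma^2I)$. Then, for every open set $\mathcal B$,*
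$$\mathbb P\big(\exists h:\ (\beta,h)\in\Gamma,\ \beta+h\in\mathcal B\big)\le3\,\mathbb P(\beta'\in\mathcal B).$$

*Proof* By monotonicity, the map $T:\beta+h\mapsto\beta$ is well defined and $1$-Lipschitz on $\Omega=\{\beta+h:(\beta,h)\in\Gamma\}$. For $(\beta,h)\in\Gamma$,
$$\|\beta+h-\bar\beta\|^2\le(1+1/n)\|\beta-\bar\beta\|^2+(1+n)\|h\|^2\le(1+1/n)\big(\|\beta-\bar\beta\|^2+\sigma^2\big).$$
The two Gaussian densities $f_1,f_2$ thus satisfy $f_1\circ T\le\exp(1/2)(1+1/n)^{k/2}f_2\le3f_2$ on $\Omega$. Since $T$ does not increase Lebesgue measure,
$$\int_{T(\mathcal B\cap\Omega)}f_1\le\int_{\mathcal B\cap\Omega}f_1\circ T\le3\int_{\mathcal B}f_2.\qquad\square$$

**Lemma 9** *In Model II, the bad data lie in an event of probability at most $p$.*

*Proof* Put
$$p'=\frac p9,\qquad\eta=\frac\sigma{R\sqrt n},\qquad d=2R\sqrt\Delta,\qquad M=\frac{17Rn^{5/2}}{\sigma p'},\qquad W=5Md^2.$$
Then $1/\eta\le M/17$, and $t\ge L\Delta\ge10^5\nu^2\sqrt n\,W/(\sigma p')$.

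*Step 1: two penalty functions.* For parameters $b'$ and $c'$ consider
$$c^{\circ T}x+\frac{\|A^\circ x-b'\|^2}{2\eta}\quad(x\in X),\qquad-b^{\circ T}y+\frac{\operatorname{dist}(c'-A^{\circ T}y,\mathcal K^*)^2}{2\eta}\quad(\|y\|\le2R).\tag{14}$$
Suppose that $\mathcal P^\circ$ is $R$-bounded, and take $b'=b^\circ+\eta y^\circ$ and $c'=c^\circ-\eta x^\circ$. Expanding the squares shows that, up to additive constants, the functions (14) equal
$$H_P(x)=s^{\circ T}x+\frac{\|A^\circ x-b^\circ\|^2}{2\eta},\qquad H_D(y)=\min_{s\in\mathcal K^*}\Big\{x^{\circ T}s+\frac{\|c^\circ-A^{\circ T}y-s\|^2}{2\eta}\Big\}.$$
Both are nonnegative, and they vanish at $x^\circ$ and $y^\circ$ respectively.

*Step 2: the good event.* For each fixed $b'$, apply both parts of Lemma 6 to the first function in (14), with $\rho=2d$ and with $p'$ in place of $p$. The exceptional pairs $(b',c^\circ)$ form an open set. For every $b'$, its section has probability at most $2p'$.

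Now fix $c^\circ$. Let $\Gamma$ consist of all pairs $(b^\circ,\eta y^\circ)$ that arise from optimal triples satisfying the bounds of $R$-boundedness. This set is compact. It is monotone, because two such triples satisfy
$$(b_1-b_2)^T(y_1-y_2)=x_1^Ts_2+x_2^Ts_1\ge0.$$
By Lemma 8 and Fubini's theorem, some pair $(b^\circ+\eta y^\circ,c^\circ)$ is exceptional with probability at most $6p'$.

Treat the second function in the same way, using Lemma 6(a) with the random cost $-b^\circ$. For fixed $b^\circ$, the pairs $(c^\circ,-\eta x^\circ)$ are monotone, because $(c_1-c_2)^T(x_1-x_2)=-x_1^Ts_2-x_2^Ts_1$. This excludes a further probability of at most $3p'$.

Outside an event of probability $p$, therefore, the conclusion of Lemma 6(b) holds for $H_P$, and
$$2d\|x-x^\circ\|\le H_P(x)+\tfrac8{17}Md^2,\qquad2d\|y-y^\circ\|\le H_D(y)+\tfrac8{17}Md^2\tag{15}$$
for all $x\in X$ and $\|y\|\le2R$. It remains to show that $H_P\le W$ at $\hat x$ and on $S_\epsilon\cap X$.

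*Step 3: movement of the solution.* The vectors $r_1=A^\circ x^*-b^\circ$ and $r_2=c^\circ-A^{\circ T}y^*-s^*$ have norm at most $(R+1)\delta\le d$. Moreover,
$$s^\circ-s^*=A^{\circ T}(y^*-y^\circ)+r_2.\tag{16}$$
Let $J=\|x^*-x^\circ\|+\|y^*-y^\circ\|$. Multiplying (16) by $x^*-x^\circ$ gives
$$s^{\circ T}x^*+x^{\circ T}s^*=r_1^T(y^*-y^\circ)+r_2^T(x^*-x^\circ)\le dJ.$$
Hence $H_P(x^*)+H_D(y^*)\le dJ+d^2/\eta$. Adding the inequalities (15) gives $2dJ\le dJ+Md^2$, so $J\le Md$.

*Step 4: the near-optimal set.* Let $x\in S_\epsilon\cap X$. By (4), $s^{*T}x\le\epsilon$ and $\|A^\circ x-b^\circ\|\le\epsilon+(2R+1)\delta\le2d$. By (16),
$$s^{\circ T}x=s^{*T}(x-x^\circ)+(s^\circ-s^*)^T(x-x^\circ)\le\epsilon+2Md^2+d\|x-x^\circ\|.$$
Using (15) and $\epsilon\le Md^2/17$, we obtain
$$H_P(x)\le\tfrac12H_P(x)+\big(\tfrac1{17}+2+\tfrac4{17}+\tfrac2{17}\big)Md^2.$$
Thus $H_P(x)\le W$. Finally, $H_P(\hat x)\le(R+1)\Delta+\Delta^2/(2\eta)\le W$. So (10) holds. □

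### 3.5 Summary

The preceding lemmas combine into the main result.

**Theorem 1** *Consider Model I with $\mathrm{W_P}$ and $\Delta=\epsilon+\delta$, or Model II with $\mathrm{W_C}$ and $\Delta=\epsilon+\delta^2$. Fix $\epsilon,p\in(0,1)$, $\delta\ge0$, $R\ge\nu+2$ and $t$ with $L\Delta\le t\le1/2$. Outside an event of probability at most $p$, the following holds whenever $\mathcal P^\circ$ is $R$-bounded.*

*For every $\Delta$-accurate solution $\hat x$ of $\mathcal P^\circ$ and every $R$-bounded $\delta$-perturbation $\mathcal P$, the output of every $\theta$-iterate with*
$$\theta\le\frac{\epsilon}{4\cdot10^4R^6\,t}$$
*is an $\epsilon$-solution of $\mathcal P$ and is exactly dual feasible. In particular, for $t=L\Delta$ the method of Section 4 needs at most*
$$\ell\log\frac\Delta\epsilon+O\Big(\sqrt\nu\,\log\frac{nR}{\sigma p}\Big)\tag{17}$$
*iterations. The implied constant is absolute.*

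*Proof* By Lemmas 7 and 9 we may assume (10). For $\mathrm{W_P}$ in Model I,
$$\|Aw-b\|\le\Delta+(R+1)\delta+Rt\le2Rt.$$
For $\mathrm{W_C}$ we have $\|Aw-b\|\le Rt$. The point $x^*_t$ is feasible in the least-squares problem, so (10) gives $\|w-\hat x_t\|_{\hat x_t}\le1/3$.

In both cases Lemma 4 applies. Lemma 3 with $\omega=4\bar\nu$ and $D=7R^2t$ has $\mu^0=t/(32\bar\nu^2)$ and requires $\theta\le\epsilon/(31360\,\bar\nu^2R^4t)$. Since $\bar\nu\le R$, the claim follows. □

If $L\Delta>1/2$, then by (9) a coldstart already finds an $\epsilon$-solution within the bound (17). For smaller $\Delta$, the gain is more than a comparison of upper bounds. Section 5 shows that the coldstarted method needs at least $\ell\log(e^Ts^*/(72R^3\epsilon))$ iterations on the same problem. If $e^Ts^*\ge1/R$, for example, the warmstart saves at least
$$\ell\log\frac1\Delta-O\Big(\sqrt\nu\log\frac{nR}{\sigma p}\Big)$$
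iterations.

Lemma 3 also gives worst-case statements. The following one covers linear, second-order and semidefinite programs.

**Proposition 1** *Let $\mathcal K$ be a symmetric cone with $F=-\log\det$ and unit $e$. Let $\mathcal P^\circ$ and its $\delta$-perturbation $\mathcal P$ be $R$-bounded, with $e^Tx\le R$ on $S_\epsilon$. Suppose that $x^\circ+s^\circ-\chi e\in\mathcal K$ for some $\chi\in(0,1]$, and that $t=\epsilon+\delta\le1/2$. Start from $\mathrm{W_P}$ with $\hat x=x^\circ$ and $\mu^0=\chi t/(120\bar\nu R^2)$. Then an exactly dual feasible $\epsilon$-solution is obtained within $\ell\log(1+\delta/\epsilon)+O(\sqrt\nu\log(R/\chi))$ iterations.*

*Proof* The points $x^\circ$ and $s^\circ$ share a Jordan frame. In each position, one of them has eigenvalue $0$ and the other has eigenvalue at least $\chi$. Since $g(w)=w^{-1}$, this gives $2e+s^\circ/t-\chi g(w)\in\mathcal K$.

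For $x\in S_\epsilon$, (4) and (13) give $s^{\circ T}x\le12R^2t$. Hence $g(w)^Tx\le(2R+12R^2)/\chi$. By convexity and (13), $E(w)\le12R^2\delta+(R+3R^2)t$. Now apply Lemma 3 with $\omega=15R^2/\chi$ and $D=16R^2t$. □

## 4 Interior Point Algorithm

### 4.1 A Short-Step Method

For completeness we give a method that produces $\theta$-iterates using only the primal barrier. It is of a standard type; compare [16, 17, 20].

Let $\alpha=1/(8\sqrt{\bar\nu})$. At a point $z$ with parameter $\mu$, put $\mu'=(1+\alpha)\mu$ and let $\bar H$ be the Hessian of the barrier at $u$. Solve
$$r(d_z)=0,\qquad d_v+\mu'\bar Hd_u=\mu'\bar g(u)-v,\tag{18}$$
and set $z^+=(z+d_z)/(1+\alpha)$ and $\mu^+=\mu/(1+\alpha)$.

**Lemma 10** *Started from (6), the $k$th point is a $\theta$-iterate with $\theta=(1+\alpha)^{-k}$.*

*Proof* By (5), $d_u^Td_v=0$. With zero right-hand side, (18) therefore forces $d_u=d_v=0$, and then $d_y=0$ because $A$ has full row rank. So this square system is nonsingular. Clearly $r(z^+)=r(z)/(1+\alpha)$.

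We show by induction that $\|v-\mu\bar g(u)\|_u^*\le\mu/9$. Multiplying the second equation of (18) by $d_u$ gives
$$\rho:=\|d_u\|_u\le\tfrac19+\alpha\sqrt{\bar\nu}<\tfrac14.$$
So $u+d_u$ is interior. Since $v+d_v=\mu'(\bar g(u)-\bar Hd_u)$, (B3) yields
$$\|v+d_v-\mu'\bar g(u+d_u)\|_{u+d_u}^*\le\mu'\rho^2/(1-\rho)^2\le\mu'/9.$$
By (B1), dividing the point by $1+\alpha$ preserves this inequality with $\mu'$ replaced by $\mu'/(1+\alpha)^2=\mu^+$. □

### 4.2 The Parameters $t$ and $\mu^0$

In Theorem 1 the ratio $\mu^0/t$ depends only on $\nu$, so only $t$ has to be found. For $j=0,1,\dots$ put $t_j=2^{2^j}\epsilon$ and proceed as follows.

1. If $t_j>1/2$, run a coldstart until its output is an $\epsilon$-solution, and stop.
2. Otherwise form the warm point with $t=t_j$. For $\mathrm{W_C}$, pass to the next $j$ if $\|w-\hat x_t\|_{\hat x_t}>1/3$.
3. Iterate until $\theta\le2^{-2^{j+1}}$. Stop if the output is defined and is an $\epsilon$-solution.

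**Corollary 1** *In either model, fix $\epsilon$, $\delta$ and $R$. There is a random variable $N$, depending only on the old data, with*
$$\mathbb EN=O\Big(\sqrt\nu\,\log\frac{nR\Delta}{\sigma\epsilon}\Big)$$
*and the following property. If $\mathcal P^\circ$ is $R$-bounded, the procedure finds an $\epsilon$-solution of every $R$-bounded $\delta$-perturbation, from every $\Delta$-accurate $\hat x$, with at most $N$ linear solves.*

*Proof* Fix $p$ and put $T=\max\{L\Delta/\epsilon,\,4\cdot10^4R^6\}$. Let $j$ be the least index with $2^{2^j}\ge T$. Then $2^{2^j}<T^2$, and the trials up to $j$ cost $O(\sqrt\nu\log T)$ solves in total.

If $t_j\le1/2$, then by Theorem 1 trial $j$ succeeds outside an event of probability $p$. If $t_j>1/2$, then $1/\epsilon<2T^2$, and by (9) the coldstart also costs $O(\sqrt\nu\log T)$.

Apply this with $p=2^{-k}$ for $k=1,2,\dots$, and let $k^*$ be the first index whose exceptional event does not occur. Then $\mathbb P(k^*>k)\le2^{-k}$, so $\mathbb Ek^*\le2$. The cost is $O\big(\sqrt\nu\,(k^*+\log(nR\Delta/(\sigma\epsilon)))\big)$. □

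## 5 Lower Bounds and Examples

### 5.1 General Method

In this section the start (6) is arbitrary, and the problem may be padded or not. We write $w$ and $\bar x$ for the first $n$ coordinates of $x^0$ and $x/\tau$. The vector $s^*$ is unpadded.

**Lemma 11** *Let $\mathcal P$ be $R$-bounded. If the point $\bar x$ of a $\theta$-iterate is the primal part of some $\epsilon$-solution, then $s^{*T}\bar x\le4R\epsilon$ and*
$$\theta\,(s^{*T}w)\max\{1,\,g(w)^T\bar x\}\le72R^3\epsilon.$$

*Proof* The dual part $y'$ of an $\epsilon$-solution has $b^Ty'\le c^Tx^*+R\epsilon$. Hence $s^{*T}\bar x\le E(\bar x)\le4R\epsilon$.

Apply Lemma 1(i) with $q=s^*$, extended by $0$ if necessary, and multiply by $x^0$. Together with Lemma 1(ii) this gives $\theta\,s^{*T}w\le6\bar\nu\tau\,s^{*T}\bar x$. Lemma 1(ii) also gives $\tau\max\{1,g(w)^T\bar x\}\le3\bar\nu$. Combining the three inequalities proves the claim. □

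Taking $w=e$ gives the coldstart bound quoted in Section 3.5.

Now let two $R$-bounded problems $\mathcal P_\pm$ be started from the same $w$, with any values of $\mu^0$, and solved at levels $\theta_\pm$. By (2), $s_\mp^{*T}\bar x_\pm\le(g(w)^T\bar x_\pm)(s_\mp^{*T}w)$. Multiplying the two instances of Lemma 11 therefore gives
$$\theta_+\theta_-\,(s_-^{*T}\bar x_+)(s_+^{*T}\bar x_-)\le(72R^3\epsilon)^2.\tag{19}$$

### 5.2 The Exponent in Model I

Let $\mathcal K=\mathbb R^n_+$ with $n\ge2$, $A^\circ=(1,-1,0,\dots,0)$ and $b^\circ=0$. Let $c^\circ$ be any vector in $[\frac12,\frac32]^n$. For $\bar c=e$ and $\sigma=1/(4\sqrt n)$, this event has probability at least $3/4$.

Perturb only the right-hand side, to $b_\pm=\pm\delta$, where $2\epsilon\le\delta\le1$. All three problems are $R$-bounded with $R=2n$. The first entry of $s_-^*$ and the second entry of $s_+^*$ equal $c_1^\circ+c_2^\circ\ge1$. The first entry of $\bar x_+$ and the second entry of $\bar x_-$ are at least $\delta-\epsilon\ge\delta/2$.

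By (19), $\min\theta_\pm\le144R^3\epsilon/\delta$. So for any $w$ that does not depend on the sign of the perturbation, one of the two runs takes at least $\ell\,(\log(\delta/\epsilon)-O(\log n))$ iterations. This includes $\mathrm{W_P}$ for every fixed $t$.

### 5.3 The Exponent in Model II

Let $\mathcal K$ be the three-dimensional Lorentz cone, with $F(x)=-\log(x_1^2-x_2^2-x_3^2)$ and $e=(\sqrt2,0,0)$. Let $A^\circ=(1,0,0)$ and $b^\circ\in[\frac12,\frac32]$. Let $c^\circ=(c_1,h)$ with $|c_1|\le\frac12$ and $\|h\|\in[\frac12,\frac32]$. These conditions hold with high probability for suitable means and a small constant $\sigma$.

Perturb only the cost, by rotating $h$ through the angles $\pm\delta/2$ to $h_\pm$, where $1152\epsilon\le\delta^2\le1$. The problems are $R$-bounded with $R=4$, and $s_\pm^*=(\|h\|,h_\pm)$. Every $x\in\mathcal K$ with $x_1\ge1/4$ satisfies
$$(s_+^*+s_-^*)^Tx\ge2\|h\|\,(1-\cos(\delta/2))\,x_1\ge\delta^2/36.$$
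Since $s_\pm^{*T}\bar x_\pm\le16\epsilon$, both cross terms in (19) are at least $\delta^2/72$.

Hence one of the two runs takes at least $\ell\,(\log(\delta^2/\epsilon)-O(1))$ iterations. This holds for every $w$ that does not depend on the new cost vector. It covers $\mathrm{W_C}$, and also centered starts built from the old dual solution or from stored iterates.

### 5.4 A Problem Without Noise

Let $\mathcal K=\mathbb R^3_+$, with the constraint $x_1+x_2=1$, the cost $c^\circ=(0,0,1)$ and the exact solution $\hat x=(0,1,0)$. Take $R=5$ and the new cost $c=(0,\delta,1)$, where $\delta=16R\epsilon\le1$. Both warm points are $w=(t,1,t)$.

Here $s^*=c$, so Lemma 11 gives $\bar x_2\le1/4$ and therefore $\bar x_1\ge1/2$. Thus $g(w)^T\bar x\ge1/(2t)$, while $s^{*T}w\ge t$. Lemma 11 now gives $\theta\le144R^3\epsilon$ for all $t$ and $\mu^0$. Although $\Delta=O(\epsilon)$, the run takes at least $\ell\,(\log(1/\epsilon)-O(1))$ iterations. So Theorem 1 does not hold for all old data.

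## 6 Conclusion and Future Work

For conic problems with bounded solutions and a noisy old cost, an approximate primal solution is enough to warmstart the homogeneous method. The method recovers a dual solution by itself. Up to an additive $O(\sqrt\nu\log(nR/\sigma p))$, the number of iterations is at most $\ell\log(1+\delta/\epsilon)$. With a noisy right-hand side and one least-squares correction, it is at most $\ell\log(1+\delta^2/\epsilon)$.

These are asymptotic results in exact arithmetic. The factor $L$ is far too large to guide an implementation, and we make no claim about running times in practice. The lower bounds concern path-following at a fixed rate. They do not exclude faster convergence through long steps or rounding on particular problem classes.

It would be useful to find the correct dependence on $n$ and $\nu$ in Lemma 6(b). Perturbations that make the problem infeasible, or that change the cone, remain to be treated.
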